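# QUANTILE SEPARATION COUNTS DISJOINT CAUSAL PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Pairwise Average Separation Score (PASS) is the expected $\beta$th power of the distance between two conditionally independent copies of a variable. In heavy-tailed causal models it is used with $\beta$ below the tail index $\alpha$ of the noise. We ask when it is finite for larger $\beta$. Consider Lipschitz mechanisms with a generic linear part, power-law noise, and any number of hidden variables. For $\alpha\le1$, the score of $X_j$ given $X_A$ is finite exactly when $\beta<\alpha\max\{1,d\}$, where $d$ is the largest number of disjoint directed paths from $j$ to $A$. For $\alpha>1$, linear models obey a different exact formula, and nonlinear mechanisms can lower the threshold. For every $\alpha$, the path counts are identifiable without assumptions on measurement scales, and so is the whole graph when all variables are observed. A counting estimator recovers them with error probability at most $\exp(-n^{1-o(1)})$.

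## 1 INTRODUCTION

A causal order can be found by comparing conditional uncertainties, as in Gaussian models with equal error variances (Peters & Bühlmann, 2014). Anonymous (2026) carries this idea to non-additive structural causal models (SCMs) through PASS,
$$S_\beta(j\mid A)=\mathbb E|X_j-X_j'|^\beta ,$$
where $X_j,X_j'$ are conditionally i.i.d. given $X_A$. That work handles heavy tails by taking $\beta$ so small that $\mathbb E|X_j|^\beta<\infty$. It then compares scores across nodes, so the result depends on the units of measurement.

The marginal moment condition is sufficient for a finite score, but conditioning can make it unnecessary. This raises the question studied here: *for which exponents and which conditioning sets is PASS finite?* The answer cannot depend on units. Equivalently, we ask how many moments the error can have when $X_j$ is predicted as well as possible from $X_A$.

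The answer is given by the number of disjoint directed paths from $j$ to $A$. Under Cauchy noise, for example, $X_j$ can be predicted with finite mean absolute error if and only if there are at least two such paths. It can be predicted with finite mean squared error if and only if there are at least three. Hidden confounders and hidden mediators do not change this rule.

The paper makes three contributions.

- **An exact finiteness criterion.** For $\alpha\le1$, we determine all exponents at which PASS is finite, including the endpoint, in nonlinear and non-additive SCMs with hidden variables (Theorem 4.1).
- **A transition at Cauchy tails.** For $\alpha>1$, we give the exact threshold in linear models and bounds for all Lipschitz mechanisms. Both bounds are attained when the path count is even, so the graph and $\alpha$ alone determine the threshold precisely when $\alpha\le1$ (Theorem 4.2, Proposition 4.2).
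- **Scale-free identification.** All path counts among observed variables are identifiable and consistently estimable. They determine ancestral relations, exclusion restrictions and, without hidden variables, the graph (Theorems 5.1 and 6.1).

## 2 Related Work

**Quantile separation.** PASS, its pairwise-distance representation, and its use for sink removal and parent selection are due to Anonymous (2026). Identification there rests on inequalities between the scores of different nodes. We use only whether a score is finite, and assume power-law noise in place of those inequalities.

**Conditional moments under heavy tails.** Conditioning is known to create moments. One coordinate of a bivariate $\alpha$-stable vector can have conditional moments of all orders below $2\alpha+1$ (Cioczek-Georges & Taqqu, 1994; Fries, 2018). In Bayesian location problems, the polynomial decay rates of the prior and the likelihood factors add (O'Hagan, 1990). These results fix the conditioning value. PASS averages over it, and rare conditioning values then determine a different threshold. Tail exponents of location and regression estimators were studied by Jurečková (1981) and He et al. (1990). A linear star graph with $d$ leaves is a location problem in which the median has error tail index $\alpha\lceil(d+1)/2\rceil$. The optimal index found here is strictly larger for $d\ge3$.

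**Heavy-tailed causal discovery.** Tail coefficients identify ancestral relations in linear models (Gnecco et al., 2021) and in nonnegative homogeneous models (Routh & Bai, 2026), with inference developed by Bücher & Krali (2026). Li & Castro-Camilo (2026) identify parent sets in max-linear models from a tail prediction risk. Ancestry is the case $|A|=1$ of our path count. We identify the count for every $A$, and the mechanisms need not be monotone or homogeneous. We do require two-sided density bounds, so the model classes are not nested.

**Rank constraints and network flows.** In linear models, matrix ranks count disjoint paths or treks (Sullivant et al., 2010; Dai et al., 2026). Li et al. (2026) use ranks of cross-Hessians for nonlinear latent-variable models. Our proof borrows two ideas from other fields. Random coding attains the minimum cut of a network (Ahlswede et al., 2000), and averaging over a linear perturbation gives almost-everywhere statements about a fixed nonlinear map (Sauer et al., 1991; Hunt & Kaloshin, 1997).

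## 3 Structural Causal Models and Notation

Let $G=(V,E)$ be a directed acyclic graph on $V=\{1,\dots,p\}$, with parent sets $\mathrm{Pa}(i)$. The set $V$ includes any hidden variables. A set $R$ is *ancestral* if it contains the parents of its members.

For $A\subseteq V\setminus\{j\}$, the **path count** $d(j,A)$ is the largest number of directed paths from $j$ to $A$ such that any two share only the node $j$. The paths may pass through hidden nodes.

Fix Lipschitz functions $g_i$ and coefficients $b\in\mathbb R^E$, and write
$$\mu_i(x)=\sum_{l\in\mathrm{Pa}(i)}b_{il}x_l+g_i(x_{\mathrm{Pa}(i)}),\qquad e_i(x)=x_i-\mu_i(x),\qquad \langle t\rangle=1+|t|.$$

**Assumption 3.1** (Power-law SCM). *The density of $X$ is $f(x)=\prod_i f_i(x_i\mid x_{\mathrm{Pa}(i)})$, and for some $\alpha>0$ and $C_0<\infty$ the conditional densities satisfy*
$$C_0^{-1}\langle e_i(x)\rangle^{-1-\alpha}\le f_i(x_i\mid x_{\mathrm{Pa}(i)})\le C_0\langle e_i(x)\rangle^{-1-\alpha}\qquad\text{for all } i \text{ and } x .$$

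For example, let $X_i=\mu_i(X)+h_i(X_{\mathrm{Pa}(i)},\varepsilon_i)$, with independent Student errors having $\alpha$ degrees of freedom. The assumption holds if $h_i(\cdot,0)$ is bounded and $\partial_\varepsilon h_i$ lies between two positive constants. Both the scale and the shape of the noise may therefore depend on the parents. We call the model *linear* if $g=0$. Bounded nonlinear terms can be absorbed into $C_0$.

For every $G$ and every $g$, Appendix B defines a Lebesgue-null set of coefficients $b$ that depends only on $(G,g)$. A model is **generic** if it satisfies Assumption 3.1 and $b$ lies outside this set. Genericity takes the place of faithfulness. It rules out exact cancellations, and also edges that transmit only a bounded signal.

## 4 Finiteness of PASS

### 4.1 PASS and Prediction Error

Let $q_{j|A}(\tau\mid x_A)$ be the conditional $\tau$-quantile of $X_j$. The quantile separation and its average are
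$$\Gamma_\beta(j\mid A)=\int_0^1\!\!\int_0^1\big|q_{j|A}(\tau\mid X_A)-q_{j|A}(\tau'\mid X_A)\big|^\beta\,d\tau\,d\tau',\qquad S_\beta(j\mid A)=\mathbb E\,\Gamma_\beta(j\mid A).$$
The quantile transform gives $\Gamma_\beta(j\mid A)=\mathbb E(|X_j-X_j'|^\beta\mid X_A)$. Anonymous (2026) takes $\beta\le1$. We allow every $\beta>0$ and the value $+\infty$. In particular, $S_2/2$ is the expected conditional variance.

The following standard symmetrization bound turns each result below into a statement about optimal prediction.

**Proposition 4.1** (Prediction error). *With infima over measurable functions $\psi$,*
$$\inf_\psi\mathbb E|X_j-\psi(X_A)|^\beta\le S_\beta(j\mid A)\le2^{\max\{1,\beta\}}\inf_\psi\mathbb E|X_j-\psi(X_A)|^\beta .$$

### 4.2 Cauchy and Heavier Tails

**Theorem 4.1** (PASS counts disjoint paths). *In a generic model with $\alpha\le1$, for every $j$, every $A\subseteq V\setminus\{j\}$, and every $\beta>0$,*
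$$S_\beta(j\mid A)<\infty\quad\Longleftrightarrow\quad\beta<\alpha\max\{1,d(j,A)\}.$$

The two directions correspond to the two sides of Menger's theorem. A separation of size $T$ requires two configurations that differ by $T$ at $j$ and agree on $A$. The difference must disappear along each of the $d$ paths, and each path reduces the number of such pairs by a factor of about $T$. This gives finiteness. Conversely, some set of $d$ nodes meets every path from $j$ to $A$. Large errors at those nodes can imitate a large value of $X_j$, and they occur together with probability of order $T^{-\alpha d}$. This gives divergence.

### 4.3 Lighter Tails

When $\alpha>1$, an ambiguous observation is more likely to come from about $d/2$ large errors that agree with one another than from $d$ unrelated ones. The threshold changes accordingly.

**Theorem 4.2** (Tails lighter than Cauchy). *Consider a generic model with $\alpha>1$, and let $d=d(j,A)$. If $d\le1$, then $S_\beta(j\mid A)$ is finite exactly for $\beta<\alpha$. If $d\ge2$, it is*
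$$\text{finite for }\ \beta<d+(\alpha-1)\frac d2,\qquad\text{infinite for }\ \beta\ge d+(\alpha-1)\Big\lceil\frac{d+1}2\Big\rceil.\tag{1}$$
*The score is finite for all $\beta$ below the second bound in each of these cases:*

*(i) the model is linear;*

*(ii) $A\cup\{j\}$ is ancestral, and for each child $i\in A$ of $j$, the difference quotients of $\mu_i$ in $x_j$ are bounded away from zero in absolute value.*

Table 1: PASS is finite exactly for $\beta$ below the listed value.

| $d(j,A)$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\alpha=1/2$ | 1/2 | 1/2 | 1 | 3/2 | 2 | 5/2 |
| $\alpha=1$ | 1 | 1 | 2 | 3 | 4 | 5 |
| $\alpha=2$, linear | 2 | 2 | 4 | 5 | 7 | 8 |

The gap in (1) cannot be closed, because a nonmonotone mechanism can send two distant values of $X_j$ to the same values of its children.

**Proposition 4.2** (Sharpness). *For every even $d\ge2$, there are a graph with a pair $(j,A)$ satisfying $d(j,A)=d$, Lipschitz functions $g$, and a nonempty open set of coefficients on which, under Assumption 3.1, $S_\beta(j\mid A)=\infty$ for all $\beta\ge d+(\alpha-1)d/2$.*

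Thus for every $\alpha>1$, two generic models on the same graph can have different thresholds. Appendix C proves Theorems 4.1 and 4.2 and Proposition 4.2.

## 5 Identifiability via Finiteness

Finiteness of $S_\beta$ or $\Gamma_\beta$ depends only on the law of $(X_j,X_A)$. It is unchanged when each variable is rescaled, or transformed by a bi-Lipschitz bijection. We first allow hidden variables and then treat the fully observed case.

### 5.1 Path Recovery

Setting $\beta=\alpha$ in Theorems 4.1 and 4.2 gives a criterion valid at every tail index.

**Corollary 5.1** (Bottlenecks and exclusion restrictions). *In a generic model, $S_\alpha(j\mid A)<\infty$ if and only if $d(j,A)\ge2$. In particular, suppose $i\to l$ is an edge and $o\notin\{i,l\}$. Then every directed path from $i$ to $o$ passes through $l$ if and only if $S_\alpha(i\mid\{l,o\})=\infty$.*

For an instrument $i$, a treatment $l$, and an outcome $o$, this is the exclusion restriction. In unrestricted models with a continuous treatment, instrument validity is not testable (Gunsilius, 2021). In generic power-law models, the observed law decides the exclusion restriction under any pattern of hidden confounding.

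The averaged score does not distinguish zero paths from one. The separation before averaging does. Define
$$\lambda(j\mid A)=\sup\{\beta>0:\Gamma_\beta(j\mid A)<\infty\ \text{almost surely}\}.$$

**Theorem 5.1** (Identification of path counts). *In a generic model with any $\alpha>0$, we have $\lambda(j\mid\varnothing)=\alpha$ and*
$$(1+\alpha)\,d(j,A)\le\lambda(j\mid A)\le(1+\alpha)\,d(j,A)+\alpha .$$
*Hence*
$$d(j,A)=\Big\lfloor\frac{\lambda(j\mid A)}{1+\lambda(j\mid\varnothing)}\Big\rfloor .\tag{2}$$

Two generic models with the same observed law therefore have the same path counts among observed nodes, even if their hidden nodes and mechanisms differ. Taking $A=\{l\}$ shows that they have the same ancestral relations.

### 5.2 Ordering and Parent Recovery

**Corollary 5.2** (Scale-free graph identifiability). *Let $R$ be ancestral. A node $s\in R$ has no children in $R$ if and only if $d(s,R\setminus\{s\})=0$. For such an $s$ and any $l\in R\setminus\{s\}$,*
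$$l\in\mathrm{Pa}(s)\quad\Longleftrightarrow\quad d(l,R\setminus\{l\})>d(l,R\setminus\{l,s\}).$$
*By (2), two fully observed generic models with the same law have the same graph.*

No ordering of the noise levels along edges is needed. Proofs for this section are in Appendix D.

## 6 Algorithm

### 6.1 Path-Count Estimator

Let $X^{(1)},\dots,X^{(n)}$ be i.i.d., with only the observed coordinates recorded. For a threshold $T_n>1$, let $N_{j|A}$ be the number of observations with $|X_j|>T_n$ and $|X_a|\le1$ for all $a\in A$. Set
$$\widehat\lambda(j\mid A)=\frac{\log\big(n/\max\{N_{j|A},1\}\big)}{\log T_n},\qquad\widehat d(j,A)=\Big\lfloor\frac{\widehat\lambda(j\mid A)+1/2}{1+\widehat\lambda(j\mid\varnothing)}\Big\rfloor .$$
Consecutive intervals in Theorem 5.1 are separated by a gap of length one, which explains the offset $1/2$. The estimator requires neither $\alpha$ nor a model-dependent margin.

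### 6.2 The Path-Count Algorithm

**Algorithm 1** (all variables observed)

*Stage 1: ordering.* Start from $R=V$. While $R$ is nonempty:

1. Choose $s\in R$ minimizing $\widehat d(s,R\setminus\{s\})$.
2. Record $R_s=R$ and delete $s$ from $R$.

*Stage 2: parents.* For each $s$ and each $l\in R_s\setminus\{s\}$, put $l\to s$ in $\widehat G$ if
$$\widehat d(l,R_s\setminus\{l\})>\widehat d(l,R_s\setminus\{l,s\}).$$

Stage 2 reuses the $O(p^2)$ counts computed in Stage 1.

### 6.3 Consistency

**Theorem 6.1** (Path and graph recovery). *Let $T_n\to\infty$ with $\log T_n=o(\log n)$. In every generic model, with probability at least $1-\exp(-n^{1-o(1)})$, we have $\widehat d(j,A)=d(j,A)$ simultaneously for all observed $j$ and $A$. If all variables are observed, $\widehat G=G$ on this event.*

The $o(1)$ term depends on the model. The counted events become rare quickly as $d$ grows, so the guarantee is asymptotic and says little about moderate sample sizes.

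## 7 Conclusion

Under Cauchy or heavier noise, the exponents at which PASS is finite are determined by the directed connectivity of the causal graph. For every tail index, that connectivity is identifiable from quantile separation in generic Lipschitz models with hidden variables. The analysis assumes a common tail index and two-sided tails. For $\alpha>1$ and odd $d\ge3$, we have not determined whether the first bound in (1) is attained.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## REPRODUCIBILITY STATEMENT

The results are theoretical, and no experiments were run. Appendices A–D contain all proofs.

# APPENDIX

Throughout, nodes are numbered in a topological order and $\|\cdot\|$ is the maximum norm. We fix $(j,A)$ and write $d=d(j,A)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model and on $\epsilon$, but not on $T$ or on a predictor $\psi$.

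## A Properties of the Model and of PASS

### A.1 Residual Coordinates

The map $e=(e_1,\dots,e_p)$ is a triangular shear. It is a bijection of $\mathbb R^p$ and preserves Lebesgue measure. Both $e$ and $\xi=e^{-1}$ are Lipschitz, the latter by induction along the order. Let $\Lambda$ be the Lipschitz constant of $\xi$.

Put $W(v)=\prod_i\langle v_i\rangle$. Assumption 3.1 and the inequality $\langle s+t\rangle\le\langle s\rangle\langle t\rangle$ give
$$f(x)\asymp W(e(x))^{-1-\alpha},\qquad f(x)\asymp f(\tilde x)\ \text{ whenever }\ \|x-\tilde x\|=O(1).\tag{3}$$
For every $\epsilon>0$,
$$\sum_{k\in\mathbb Z^p}W(k)^{-1-\epsilon}=\Big(\sum_{m\in\mathbb Z}\langle m\rangle^{-1-\epsilon}\Big)^p<\infty .\tag{4}$$

Let $K=\lfloor e(X)\rfloor$, with the floor taken coordinatewise. Then $\|X-\xi(K)\|\le\Lambda$ and $\mathbb P(K=k)\asymp W(k)^{-1-\alpha}$. By (4), $\mathbb EW(K)^{\alpha-\epsilon}<\infty$ for $0<\epsilon<\alpha$. Since $|X_j|\lesssim1+\|e(X)\|$, we also have
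$$\mathbb P(|X_j|>T)\lesssim T^{-\alpha}.\tag{5}$$

### A.2 Proof of Proposition 4.1

The quantile transform gives $S_\beta(j\mid A)=\int_0^1\mathbb E|X_j-q_{j|A}(\tau\mid X_A)|^\beta\,d\tau$, which proves the first inequality. For the second, apply $|u-v|^\beta\le2^{\max\{0,\beta-1\}}(|u|^\beta+|v|^\beta)$ to $u=X_j-\psi(X_A)$ and $v=X_j'-\psi(X_A)$. These two variables have the same law. □

## B Generic Coefficients

In this appendix $b$ is uniform on $[-L,L]^E$ for an integer $L\ge1$, with probability $\mathbb P_b$. A property that holds $\mathbb P_b$-almost surely for every $L$ holds for Lebesgue-almost every $b$.

Let $\mathcal F_i$ be generated by the coefficients of the edges into nodes $1,\dots,i$. Suppose $u_i=\sum_{l\in\mathrm{Pa}(i)}b_{il}u_l+v$, where $v$ and the $u_l$ are $\mathcal F_{i-1}$-measurable. For any parent $l$ and any $\mathcal F_{i-1}$-measurable $s\ge0$,
$$\mathbb P_b(|u_i|\le s\mid\mathcal F_{i-1})\le s/|u_l|\qquad\text{on }\{u_l\ne0\}.\tag{6}$$
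Indeed, once the other coefficients are fixed, the event confines $b_{il}$ to an interval of length $2s/|u_l|$.

### B.1 Confusable Pairs

For an integer $\rho\ge1$, define
$$\mathcal C_T=\big\{(k,k')\in\mathbb Z^p\times\mathbb Z^p:\ |\xi_j(k)-\xi_j(k')|\ge T,\ \ \|\xi_A(k)-\xi_A(k')\|\le\rho\big\}.$$

**Lemma B.1** (Paths limit confusion). *Let $d\ge1$. For almost every $b$, for all $\rho$ and all $\epsilon>0$,*
$$\sum_{(k,k')\in\mathcal C_T}\{W(k)W(k')\}^{-1-\epsilon}\lesssim T^{-d+\epsilon},\qquad T\in\{2,4,8,\dots\},\tag{7}$$
*with a constant that may depend on $b$, $\rho$ and $\epsilon$.*

*Proof.* Fix $k,k'$ and $T=2^N$, and put $u=\xi(k)-\xi(k')$. For $l<i$, both $\xi_l(k)$ and $\xi_l(k')$ are $\mathcal F_{i-1}$-measurable. Hence $u_i$ has the form required in (6). Define the level of node $i$ as
$$s_i=\min\big\{N,\ \lfloor\log_2\max(1,|u_i|)\rfloor\big\}\in\{0,\dots,N\}.$$
For every edge $l\to i$ and every $\sigma\in\{0,\dots,N\}$,
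$$\mathbb P_b(s_i=\sigma\mid\mathcal F_{i-1})\le2^{1+\sigma-s_l}.\tag{8}$$
This is trivial if $\sigma\ge s_l$. Otherwise $s_l\ge1$ and $\sigma<N$. Then $|u_l|\ge2^{s_l}$, and $s_i=\sigma$ implies $|u_i|<2^{\sigma+1}$, so (6) applies.

Fix $d$ paths from $j$ to $A$ that share only $j$. If $(k,k')\in\mathcal C_T$, the vector of levels is some $(\sigma_i)$ with $\sigma_j=N$ and $2^{\sigma_a}\le\rho$ for all $a\in A$. Each node is the head of at most one edge of the chosen paths. Conditioning successively and using (8), the probability of any one such vector is at most
$$\prod_{l\to i\text{ on the paths}}2^{1+\sigma_i-\sigma_l}\le2^p(\rho/T)^d,$$
because the differences $\sigma_i-\sigma_l$ telescope along each path. There are at most $(N+1)^p$ vectors of levels, so
$$\mathbb P_b\{(k,k')\in\mathcal C_T\}\le2^p\rho^d(N+1)^p\,T^{-d}$$
uniformly in $k,k'$. Together with (4), this shows that
$$\sum_{T\in\{2,4,\dots\}}T^{d-\epsilon}\sum_{(k,k')\in\mathcal C_T}\{W(k)W(k')\}^{-1-\epsilon}$$
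has finite expectation. It is therefore finite almost surely, simultaneously for all integers $\rho$ and all rational $\epsilon>0$. Monotonicity extends (7) to every $\epsilon>0$. □

### B.2 Cut Coordinates

Menger's theorem states that, in a finite directed graph, the largest number of vertex-disjoint paths from one vertex set to another equals the smallest size of a vertex set meeting all such paths. Single vertices count as paths. Apply it to the children of $j$ and the set $A$. It gives a set $Z$ of $d$ proper descendants of $j$ that meets every directed path from $j$ to $A$. Fix one such $Z$, which is empty if $d=0$.

Let $Q=V\setminus(Z\cup\{j\})$, and use the coordinates
$$(t,y,r)=(x_j,\ x_Z,\ e_Q(x)).$$
This is again a bi-Lipschitz, measure-preserving triangular change of variables. Write $x(t,y,r)$ for its inverse. It has three properties.

- **(C1)** $x_A(t,y,r)$ does not depend on $t$. To see this, let $U$ consist of $j$ and the nodes reachable from $j$ without meeting $Z$. A node outside $U\cup Z$ has no parent in $U$. By induction, no coordinate outside $U$ depends on $t$. Finally, $A\cap U=\varnothing$.
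- **(C2)** For $i\in Z$, $\mu_i(x(t,y,r))$ depends on $y$ only through coordinates that precede $i$.
- **(C3)** $\mu_j(x(t,y,r))$ depends only on $r$, because $j$ precedes all of $Z$.

If $d\ge1$, let $z$ be the first node of $Z$. By (C2), the Lipschitz function $\phi(t)=\mu_z(x(t,y,0))$ does not depend on $y$.

**Lemma B.2** (The cut responds to $j$). *Let $d\ge1$. For almost every $b$ there is $c>0$ such that $|\phi(2T)-\phi(T)|\ge cT$ for infinitely many $T\in\{2,4,8,\dots\}$.*

*Proof.* Fix $T$ and $0<\eta<1$. Put $u_i=x_i(2T,0,0)-x_i(T,0,0)$ for $i<z$, and $u_z=\phi(2T)-\phi(T)$. Then $u_j=T$, and (6) applies at every other node up to $z$.

Fix a directed path from $j$ to $z$, and apply (6) with $s=\eta|u_l|$ to each of its edges $l\to i$. A union bound gives $\mathbb P_b(|u_z|\ge\eta^pT)\ge1-p\eta$. By the reverse Fatou lemma, this event occurs for infinitely many $T$ with probability at least $1-p\eta$. Let $\eta\downarrow0$. □

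**Definition of genericity.** The null set of Section 3 consists of those $b$ for which the conclusion of Lemma B.1 or Lemma B.2 fails for some pair $(j,A)$. It depends only on $(G,g)$.

## C Proofs of the Finiteness Results in Section 4

Put $\kappa=\alpha$ if $d=0$. For $d\ge1$, put
$$\kappa=\alpha d\quad(\alpha\le1),\qquad\kappa=d+(\alpha-1)\lceil(d+1)/2\rceil\quad(\alpha>1).$$
In both cases $\kappa=\alpha$ when $d=1$.

### C.1 Divergence in Theorems 4.1 and 4.2

We show that, along a sequence $T\to\infty$, every predictor $\psi$ satisfies
$$\mathbb P\big(|X_j-\psi(X_A)|\ge T/2\big)\gtrsim T^{-\kappa}.\tag{9}$$
A variable with a finite moment of order $\kappa$ has tail $o(T^{-\kappa})$. So (9) and Proposition 4.1 give $S_\beta(j\mid A)=\infty$ for all $\beta\ge\kappa$. By (C1), the prediction is a function of $(y,r)$.

**No paths.** If $d=0$, the density is $\gtrsim T^{-1-\alpha}$ on $\{|t|\le2T,\ \|r\|\le1\}$. For each $r$, the prediction is at distance at least $T$ from one of $[-2T,-T]$ and $[T,2T]$. Integrating gives (9).

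**Two explanations of one observation.** Let $d\ge1$, and take $T$ from Lemma B.2. By continuity, $J=\phi([T,2T])$ is an interval of length at least $cT$. Its points are $O(T)$. For $v\in J$, let $t_1(v)$ be the smallest $t\in[T,2T]$ with $\phi(t)=v$. This function is lower semicontinuous, hence Borel.

Fix an integer $1\le m\le(d+1)/2$. Split $Z\setminus\{z\}$ into sets $Z_0,Z_1,Z_2$ of sizes $m-1$, $m-1$ and $d+1-2m$. For $y$ with $y_z\in J$, put
$$x^0=x(0,y,0),\qquad x^1=x(t_1(y_z),y,0).$$
Let $\mathcal Y$ be the set of $y$ such that $y_z\in J$ and
$$|e_i(x^0)|\le1\ \ (i\in Z_0),\qquad|e_i(x^1)|\le1\ \ (i\in Z_1),\qquad|y_i|\le T\ \ (i\in Z_2).$$
Choose the coordinates of $y$ in order, beginning with $y_z$. By (C2), each later coordinate ranges over an interval determined by the earlier ones. The length is $2$ for $i\in Z_0\cup Z_1$ and $2T$ for $i\in Z_2$. Therefore
$$\mathrm{vol}(\mathcal Y)\gtrsim T^{d+2-2m}.$$

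The same induction and the Lipschitz bounds give $\|y\|=O(T)$ on $\mathcal Y$. All residuals at $x^0$ and $x^1$ are thus $O(T)$, and those indexed by $Q$ vanish. At $x^0$, the $m$ residuals indexed by $\{j\}\cup Z_0$ are $O(1)$, where (C3) is used for $j$. At $x^1$, the $m$ residuals indexed by $\{z\}\cup Z_1$ are $O(1)$. By (3),
$$f(x(t,y,r))\gtrsim T^{-(1+\alpha)(d+1-m)}$$
whenever $y\in\mathcal Y$, $\|r\|\le1$, and $t$ lies in $[-1,0]$ or in $[t_1(y_z),t_1(y_z)+1]$.

These two intervals are at least $T$ apart, so the prediction is at distance at least $T/2$ from one of them. Integrating gives
$$\mathbb P\big(|X_j-\psi(X_A)|\ge T/2\big)\gtrsim T^{-\alpha(d+1-m)-(m-1)}.$$
Take $m=1$ if $\alpha\le1$, and $m=\lfloor(d+1)/2\rfloor$ if $\alpha>1$. This proves (9). □

### C.2 Convergence in Theorems 4.1 and 4.2

For $d\le1$, finiteness for $\beta<\alpha$ follows from (5). Assume $d\ge2$. Fix an integer $\rho\ge2\Lambda+1$ and a small $\epsilon>0$, and let $T\ge\rho$ be a power of two.

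**Reduction to confusable pairs.** Let $X'$ be a conditionally independent copy of the whole vector $X$ given $X_A$. Put $K'=\lfloor e(X')\rfloor$ and $H=V\setminus A$. The density of $(X_A,X_H,X_H')$ is $f(x)f(x')/f_A(x_A)$, where $x_A'=x_A$ and $f_A$ is the marginal density of $X_A$.

Integrating (3) over unit cubes around $x_H$ and $x_H'$ gives $f_A(x_A)\gtrsim\max\{f(x),f(x')\}$. The density above is therefore $\lesssim\min\{f(x),f(x')\}$. The event $\{K=k,K'=k'\}$ confines $(X_A,X_H,X_H')$ to a set of diameter at most $2\Lambda$. Hence
$$\mathbb P(K=k,K'=k')\lesssim M^{-1-\alpha},\qquad M=\max\{W(k),W(k')\}.$$

If $|X_j-X_j'|>2T$, then $(K,K')\in\mathcal C_T$. Pairs with $M>T^d$ have total probability at most $2\,\mathbb P\{W(K)>T^d\}\lesssim T^{-(\alpha-\epsilon)d}$. For the remaining pairs,
$$M^{-1-\alpha}\le M^{1-\alpha}\,T^{2d\epsilon}\,\{W(k)W(k')\}^{-1-\epsilon}.$$
Summing with (7) yields
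$$\mathbb P(|X_j-X_j'|>2T)\lesssim T^{-(\alpha-\epsilon)d}+T^{-d+(2d+1)\epsilon}\max_{(k,k')\in\mathcal C_T,\ M\le T^d}M^{1-\alpha},\tag{10}$$
where an empty maximum is zero. A tail bound $T^{-\gamma+O(\epsilon)}$ along powers of two, valid for all small $\epsilon$, implies $S_\beta(j\mid A)<\infty$ for every $\beta<\gamma$.

**The case $\alpha\le1$.** The maximum in (10) is at most $T^{d(1-\alpha)}$. The tail is thus $\lesssim T^{-\alpha d+O(\epsilon)}$. With Appendix C.1, this proves Theorem 4.1.

**The case $\alpha>1$.** Suppose $M\gtrsim T^\nu$ on $\mathcal C_T$ for some $\nu\le d$. Since $d+(\alpha-1)\nu\le\alpha d$, (10) gives
$$\mathbb P(|X_j-X_j'|>2T)\lesssim T^{-d-(\alpha-1)\nu+O(\epsilon)}.\tag{11}$$
Each single term in (7) is $\lesssim T^{-d+\epsilon}$, so we may take $\nu=(d-\epsilon)/(2+2\epsilon)$. This proves the first bound in (1).

In cases (i) and (ii) we prove the following claim.

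> There is $c>0$ such that, for all large $T$ and all $(k,k')\in\mathcal C_T$, at least $d+1$ coordinates of $k-k'$ have absolute value at least $cT$.

Given the claim, one of $k,k'$ has at least $\lceil(d+1)/2\rceil$ coordinates of absolute value at least $cT/2$. Then (11) holds with $\nu=\lceil(d+1)/2\rceil$, which completes Theorem 4.2.

*Case (i).* Here $\xi$ is linear. If the claim fails, there are a fixed set $D$ with $|D|\le d$ and pairs $(k,k')\in\mathcal C_T$, with $T\to\infty$, such that $k-k'$ is $o(T)$ outside $D$. Let $\delta$ equal $k-k'$ on $D$ and zero elsewhere. Then $\xi_A(\delta)=o(T)$, while $|\xi_j(\delta)|\ge T/2$ eventually.

It follows that, on vectors supported in $D$, the functional $\xi_j$ is not a linear combination of the $\xi_a$ with $a\in A$. Hence some $v$ supported in $D$ has $\xi_A(v)=0$ and $\xi_j(v)=1$. The points $\lfloor tv\rfloor$ with $t\in[2T,3T]$ give $\gtrsim T$ distinct vectors $k$, each with $(k,0)\in\mathcal C_T$ and $W(k)\lesssim T^d$. Then (7) gives $T^{1-d(1+\epsilon)}\lesssim T^{-d+\epsilon}$, which is false for $\epsilon<1/(d+1)$.

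*Case (ii).* Since $A\cup\{j\}$ is ancestral, every path from $j$ to $A$ begins with an edge to a child in $A$. Thus $j$ has exactly $d$ children in $A$. Let $x=\xi(k)$ and $x'=\xi(k')$, so that $\|x_A-x_A'\|\le\rho$. All parents of $j$ and of these children lie in $A\cup\{j\}$. Therefore $k_j-k_j'=x_j-x_j'+O(1)$. For each child $i\in A$, the assumed bound on difference quotients gives $|k_i-k_i'|\ge c_0|x_j-x_j'|-O(1)$ with some $c_0>0$. As $|x_j-x_j'|\ge T$, the claim follows. □

### C.3 Proof of Proposition 4.2

Take the star with root $j=1$ and leaves $A=\{2,\dots,d+1\}$. Set $g_i=0$ for $i\notin\{2,3\}$. Define $\gamma=(g_2,g_3)$ by
$$\gamma(2T+s)=(s,0),\qquad\gamma(6T+s)=(0,s)\qquad\text{for }|s|\le T,\ \ T\in\{1,10,100,\dots\}.$$
Interpolate linearly on $[3T,5T]$ and $[7T,10T]$, and keep $\gamma$ constant on $(-\infty,1]$. The resulting function is Lipschitz.

Suppose $|b_{21}|,|b_{31}|<1/10$, and put
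$$\Delta=\frac{4T}{1+b_{21}+b_{31}}\in[3T,5T],\qquad t=2T+b_{21}\Delta,\qquad t'=6T-b_{31}\Delta .$$
Then $t'-t=\Delta$. Direct substitution gives $\mu_2(t)=\mu_2(t')=b_{21}t'$ and $\mu_3(t)=\mu_3(t')=b_{31}t$.

Let $y_2,y_3$ be these common values. Set $y_i=\mu_i(t)$ for half of the other $d-2$ leaves, and $y_i=\mu_i(t')$ for the other half. Each of the points $(t,y)$ and $(t',y)$ has at most $d/2$ nonzero residuals, all of them $O(T)$. By (3), the density is $\gtrsim T^{-(1+\alpha)d/2}$ when $\|x_A-y\|\le1$ and $x_1\in[t-1,t]\cup[t',t'+1]$.

Any prediction is at distance at least $T$ from one of these two intervals. So (9) holds with $(1+\alpha)d/2=d+(\alpha-1)d/2$ in place of $\kappa$, and divergence follows as in Appendix C.1. □

## D Proofs of Identifiability and Consistency

### D.1 Proof of Theorem 5.1

Let $\theta_{j|A}(T)=\mathbb P(|X_j|>T,\ \|X_A\|\le1)$, where the second condition is vacuous for $A=\varnothing$. We first show that, for every $\epsilon>0$ and all large $T$,
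$$T^{-(1+\alpha)d-\alpha}\lesssim\theta_{j|A}(T)\lesssim T^{-(1+\alpha)d+\epsilon}.\tag{12}$$

**Lower bound.** Use the cut coordinates. Restrict $(y,r)$ to a small fixed neighborhood of its value at $x=0$. By (C1) and continuity, $\|x_A\|\le1$ there for every $t$. For $t\in(T,2T]$, the residuals indexed by $Q$ are $O(1)$ and the other $d+1$ are $O(T)$. Thus $\theta_{j|A}(T)\gtrsim T^{1-(1+\alpha)(d+1)}$, as required.

**Upper bound.** This is trivial for $d=0$. For $d\ge1$, take $\rho$ and $T$ as in Appendix C.2, and let $k'=\lfloor e(0)\rfloor$, so that $\|\xi(k')\|\le\Lambda$. If $|X_j|>2T$ and $\|X_A\|\le1$, then $(K,k')\in\mathcal C_T$. For $0<\eta<\alpha$, with sums over those $k$ for which $(k,k')\in\mathcal C_T$, (7) gives
$$\theta_{j|A}(2T)\lesssim\sum_kW(k)^{-1-\alpha}\le\Big(\sum_kW(k)^{-1-\eta}\Big)^{\frac{1+\alpha}{1+\eta}}\lesssim T^{-(d-\eta)\frac{1+\alpha}{1+\eta}}.$$
Taking $\eta$ small and using monotonicity in $T$ proves (12). Combining its lower bound with (5) also gives
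$$\theta_{j|\varnothing}(T)\asymp T^{-\alpha}.\tag{13}$$

**Conditional tails.** Fix a value $a\in\mathbb R^A$. Integrate (3) over the coordinates outside $A\cup\{j\}$. This shows that the density of $(X_j,X_A)$ at $(t,a)$ is comparable to its density at $(t,a')$, uniformly in $t$ and in $\|a'\|\le1$. Hence $\mathbb P(|X_j|>T\mid X_A=a)\asymp\theta_{j|A}(T)$, with constants depending on $a$.

For i.i.d. variables $Y,Y'$, Fubini's theorem and the triangle inequality show that $\mathbb E|Y-Y'|^\beta$ is finite exactly when $\mathbb E|Y|^\beta$ is. So (12) gives the bounds on $\lambda(j\mid A)$, and (13) gives $\lambda(j\mid\varnothing)=\alpha$. Formula (2) follows because $\alpha<1+\alpha$. □

### D.2 Proofs of Corollaries 5.1 and 5.2

If $d\le1$, both theorems of Section 4 give $S_\alpha(j\mid A)=\infty$. If $d\ge2$, they give finiteness for all $\beta<\min\{2\alpha,1+\alpha\}$, and this range contains $\alpha$.

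If every directed path from $i$ to $o$ meets $l$, then every path from $i$ to $\{l,o\}$ contains $l$, so $d(i,\{l,o\})=1$. Otherwise, a path to $o$ that avoids $l$ and the edge $i\to l$ share only $i$, so the count is two. This proves Corollary 5.1.

Now let $R$ be ancestral. Every directed path ending in $R$ lies in $R$, so $d(l,R\setminus\{l\})$ is the number of children of $l$ in $R$. If $s$ has no children in $R$, then $R\setminus\{s\}$ is ancestral. Deleting $s$ lowers the number of children by one at each parent of $s$ and leaves it unchanged elsewhere. Induction from $R=V$ recovers every parent set. This proves Corollary 5.2. □

### D.3 Proof of Theorem 6.1

The count $N_{j|A}$ is binomial with mean $n\theta_{j|A}(T_n)$. By (12) and $\log T_n=o(\log n)$, this mean is $n^{1-o(1)}$. By Chernoff's inequality, the count lies between $1/2$ and $3/2$ times its mean, except with probability at most $2\exp\{-n\theta_{j|A}(T_n)/12\}$. There are finitely many pairs $(j,A)$, so these bounds hold for all of them with probability at least $1-\exp(-n^{1-o(1)})$.

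On that event, (12) and (13) give
$$\widehat\lambda(j\mid\varnothing)=\alpha+o(1),\qquad(1+\alpha)d-o(1)\le\widehat\lambda(j\mid A)\le(1+\alpha)d+\alpha+o(1),$$
with deterministic $o(1)$ terms. The ratio that defines $\widehat d(j,A)$ therefore lies in
$$\Big[\,d+\frac1{2(1+\alpha)}-o(1),\ \ d+1-\frac1{2(1+\alpha)}+o(1)\Big].$$
Its integer part is $d$ for all large $n$. When all variables are observed, Corollary 5.2 then shows that Algorithm 1 returns $G$. □
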